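# Block thresholding for density estimation: the trade-off between global risk and local confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chicken and Cai showed that a block thresholded density estimator can attain the minimax rate under integrated squared error and, in mean square, the adaptive rate at each point. We determine how reliable the local estimate can be when the global rate is kept. We consider compactly supported densities with a known upper bound and smoothness below the order of the wavelet. We construct an estimator with both of the above properties and two more. At a point of Hölder regularity $\sigma$ its error is $O((\log n/n)^{\sigma/(2\sigma+1)})$ with probability at least $1-\exp(-\sqrt{\log n})$. With probability tending to one, its error is $O((\log^2 n/n)^{\sigma/(2\sigma+1)})$ at all such points simultaneously. Neither $\sqrt{\log n}$ nor $\log^2n$ can be improved by an estimator that is rate optimal on a ball of $B^s_{2,q}$ and whose local guarantee is uniform over the pointwise Hölder classes with $\sigma$ near $s$. For $s>1/2$ we find the exact order of the global risk compatible with any prescribed local deviation bounds no smaller than the adaptive rate, at failure probabilities down to a power of $1/n$.

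*Keywords:* Adaptive estimation; Besov space; Block thresholding; Density estimation; Deviation inequality; Pointwise regularity

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$. An estimator $\hat f$ can be judged globally, by $E\|\hat f-f\|_2^2$, or locally, by its error at a point $x_0$. For smoothness $s$ the global minimax rate is $n^{-2s/(2s+1)}$, and it can be reached without knowing $s$. Locally, ignorance of the smoothness $\sigma$ costs a logarithm: the adaptive rate for mean squared error is $(\log n/n)^{2\sigma/(2\sigma+1)}$, by Lepski [13] and Brown and Low [3].

Block thresholding reconciles these two rates. Hall et al. [11] obtained the global rate with blocks of length $\log^2n$. Cai [4,5] showed in regression that length $\log n$ gives both rates. Chicken and Cai [8, Theorems 1 and 3] proved this for densities, over perturbed Besov classes with $s>1/2$. Brown et al. [2] gave a related result using a root transformation, and Cai and Low [6] treated risks over shrinking neighborhoods. Cai et al. [7] studied the conflict between the two mean squared risks on a fixed Besov ball.

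A mean square bound gives only a fixed confidence level at the adaptive rate, and it says little about many points at once. Term-by-term thresholding [9] and local bandwidth selection [14] lend themselves to much stronger local statements. For example, Gach et al. [10] control the error at all points simultaneously, each at its own rate. The global bounds of these methods, however, carry a logarithm. In white noise, Schmidt-Hieber [15] attains the optimal $L^2$ and sup-norm rates together, but on Hölder balls, where one exponent governs the whole curve. To our knowledge, the local confidence that is compatible with the exact global rate has not been determined.

We answer this question. Suppose that the local error is to be of order at most $(H/n)^{\sigma/(2\sigma+1)}$ with probability $1-e^{-\lambda}$, uniformly for $\sigma$ near $s$, where $1\le\lambda\le\log n\le H$. Then the best global risk on a ball of $B^s_{2,q}$ has order
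$$\left(\frac{1+\lambda^2/H}{n}\right)^{2s/(2s+1)}. \tag{1}$$
A guarantee at all points simultaneously has the same cost as $\lambda=\log n$. If $s>1/2$ and guarantees are required at several of the levels $\lambda=1,4,16,\dots$, their costs $\lambda^2/H$ add.

The upper bounds are attained by a new block rule. They include the conclusions of Theorems 1 and 3 of [8], on larger classes and without the restriction $s>1/2$. The lower bounds apply to all estimators. We also show that the estimator of [8] does not attain the adaptive local rate with probability tending to one, so a new rule is needed.

Section 2 describes the function classes and Section 3 the estimators. The results are stated in Section 4 and proved in Section 5.

## 2. Wavelets and function spaces

Write $\ell=\log n$. Let $\phi,\psi$ be continuous, compactly supported father and mother wavelets. Assume that $\int\phi=1$ and that $\psi$ is orthogonal to polynomials of degree less than $N$. The functions $\phi_k=\phi(\cdot-k)$ and $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$, $j\ge0$, form an orthonormal basis of $L^2(\mathbb R)$. Denote the coefficients of $f$ by $\alpha_k,\beta_{jk}$, and put
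$$\|f\|_{B^s_{p,q}}=\|\alpha\|_p+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q .$$
Let $F^s_{p,q}(M,L)$ be the set of functions supported in $[-L,L]$ with norm at most $M$. Let $B_\infty(A)$ be the set of densities bounded by $A$.

Our main global class is $V_n^s(M,L)$. It consists of the functions $f=f_1+f_2$ supported in $[-L,L]$ such that $\|f_1\|_{B^s_{2,\infty}}\le M$ and
$$\sum_{j,k}\min\{\beta_{jk}(f_2)^2,\ 2^{-j},\ \ell/n\}\le Mn^{-2s/(2s+1)}. \tag{2}$$
It contains $F^s_{2,q}(M,L)$. For large $n$ it also contains both perturbed classes of [8,11], for the following reasons.

- Let $f_2\in F^{s_1}_{\tau,q}(M,L)$ with $\tau=2/(2s+1)$ and $s_1>s$. Level $j$ contributes at most $C\min\{2^j\ell/n,\ (\ell/n)^{2s/(2s+1)}2^{-j\tau(s_1-s)}\}$ to (2). Splitting the sum at $2^j=n^{1/(4s+2)}$ shows that it is $o(n^{-2s/(2s+1)})$. The condition $s_1-s>s/(2s+1)$ of [8] is not needed.
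- Let $f_2$ be a piecewise polynomial of degree less than $N$ with $\tau_n$ knots. Each level has $O(\tau_n)$ nonzero coefficients, so the sum is $O(\tau_n\ell^2/n)$. Thus $\tau_n=o(n^{1/(2s+1)}/\ell^2)$ suffices.

Locally we use the pointwise Hölder class $C^\sigma(M_0,x_0,\delta)$. A function $f$ belongs to it if, for some polynomial $Q$ of degree less than $\sigma$,
$$|f(x)-Q(x)|\le M_0|x-x_0|^\sigma\qquad\text{for }|x-x_0|<\delta .$$
For $\sigma\le1$ this is the class $\Lambda^\sigma(M_0,x_0,\delta)$ of [8]. For $\sigma>1$ it contains that class, by Taylor's formula. We abbreviate
$$r_\sigma(H)=(H/n)^{\sigma/(2\sigma+1)}.$$

## 3. The estimators

### 3.1. Confidence profiles

Let $\mu$ be the least integer with $4^\mu\ge\ell$. A *profile* is a sequence $H=(H_0,\dots,H_\mu)$ with entries in $[\ell,\infty]$, which may depend on $n$. It expresses the requirement that the local error be $O(r_\sigma(H_i))$ outside an event of probability $\exp(-4^i)$. An infinite entry imposes no requirement. Define
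$$G(H)=1+\sum_{i=0}^\mu\frac{16^i}{H_i},\qquad
\varepsilon_m=\exp(-2^m)+\max_{m\le i\le\mu}2^{\sqrt{i-m}}\,\frac{4^i}{H_i}\quad(0\le m<\mu). \tag{3}$$

### 3.2. Block thresholded estimators

Let $\hat\alpha_k$ and $\hat\beta_{jk}$ be the sample means of $\phi_k$ and $\psi_{jk}$, and put $y_{jk}=\sqrt n\,\hat\beta_{jk}$. With $C_\psi=\sup_x\sum_k(|\phi(x-k)|+|\psi(x-k)|)$, fix $c_0>0$ such that
$$c_0^2\ge112(A+C_\psi c_0).$$
Set $z_m=c_02^m$ and $R=\lfloor\log_2(n/\ell)\rfloor$. Let $W$ be the least power of two with $W\ge2\cdot4^\mu\exp(2^\mu)$, so that $W=n^{o(1)}$.

A *block* is a set of indices $\{uw,\dots,(u+1)w-1\}$ at one resolution level, with $u\in\mathbb Z$ and $w\in\{1,2,4,\dots,W\}$. A coefficient has *class* $m<\mu$ if $z_m<|y_{jk}|\le z_{m+1}$, and class $\mu$ if $|y_{jk}|>z_\mu$. The rule is as follows.

1. Coefficients with $|y_{jk}|\le z_0$ are discarded.
2. Coefficients of class $\mu$ are kept.
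3. A coefficient of class $m<\mu$ is kept if and only if every block $B$ containing it satisfies
$$\#\{k'\in B:|y_{jk'}|>z_m\}\ge\varepsilon_m|B|. \tag{4}$$

The estimator is
$$\hat f_H=\sum_k\hat\alpha_k\phi_k+\sum_{j=0}^R\sum_k\hat\beta_{jk}\psi_{jk}\,I\big((j,k)\text{ is kept}\big).$$
It depends on $A$, as does the estimator of [8], but on no smoothness parameter.

**Remark.** A rule based on block energy keeps a large noise value whenever the rest of its block carries enough signal. Under (4), a moderate coefficient needs neighbors of comparable size, at every block length. That large empirical coefficients may have to be suppressed was observed by Schmidt-Hieber [15], who truncates them level by level. Selecting coefficients by counting exceedances is familiar from false discovery rate thresholding [1].

## 4. Local and global adaptivity

All statements hold for sufficiently large $n$. Constants, and the required size of $n$, may depend on the wavelets, on $c_0$ and on the fixed parameters. They do not depend on $H$, $f$, $x_0$ or $\sigma$.

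For $1\le p\le\infty$ with $p(2s+1)>2$, put
$$\gamma=1-\frac2{p(2s+1)},\qquad \Delta_i=4^{2is/(2s+1)}\left(\frac{4^i}{H_i}\right)^\gamma .$$
When $p=2$ this is $\Delta_i=(16^i/H_i)^{2s/(2s+1)}$.

**Theorem 1.** *Let $0<s<N$ and let $H$ be any profile.*

(a) *For all $f\in V_n^s(M,L)\cap B_\infty(A)$,*
$$E\|\hat f_H-f\|_2^2\le C\,(G(H)/n)^{2s/(2s+1)}.$$

(b) *If $1\le p,q\le\infty$ and $p(2s+1)>2$, then for all $f\in F^s_{p,q}(M,L)\cap B_\infty(A)$,*
$$E\|\hat f_H-f\|_2^2\le Cn^{-2s/(2s+1)}\Big(1+\sum_i\Delta_i\Big).$$

The next theorem shows that $\hat f_H$ meets its profile.

**Theorem 2.** *Fix $\sigma_0,M_0,\delta>0$ and let $H$ be any profile. For all $\sigma\in[\sigma_0,N]$, $x_0\in\mathbb R$ and $f\in C^\sigma(M_0,x_0,\delta)\cap B_\infty(A)$:*

(a) $P\big(|\hat f_H(x_0)-f(x_0)|>Cr_\sigma(H_i)\big)\le\exp(-4^i)$ *for $0\le i\le\mu$;*

(b) $E(\hat f_H(x_0)-f(x_0))^2\le C(\log n/n)^{2\sigma/(2\sigma+1)}$.

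*Moreover:*

(c) *If $f\in B_\infty(A)$ is supported in $[-L,L]$, then with probability at least $1-n^{-8}$ the inequality $|\hat f_H(x_0)-f(x_0)|\le Cr_\sigma(H_\mu)$ holds for all pairs $(x_0,\sigma)\in\mathbb R\times[\sigma_0,N]$ such that $f\in C^\sigma(M_0,x_0,\delta)$.*

For the lower bounds the class must not be degenerate. We assume the following.

**(D)** Some density $f_0\in F^s_{p,q}(M/2,L)\cap B_\infty(A/2)$ is constant and positive on $[-2\delta,2\delta]$.

This holds whenever $\delta<L/2$ and $M,A$ are large enough.

**Theorem 3.** *Fix $0<\sigma_0<s<\sigma_1\le N$, $C_0,M_0>0$ and $1\le p,q\le\infty$ with $p(2s+1)>2$. Assume (D). Let $H$ be a profile, let $\tilde f$ be any estimator, and let $\mathcal R$ be the supremum of $E\|\tilde f-f\|_2^2$ over $F^s_{p,q}(M,L)\cap B_\infty(A)$.*

(a) *If $\tilde f$ has property (a) of Theorem 2 for $\sigma\in[\sigma_0,\sigma_1]$ with constant $C_0$, then*
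$$\mathcal R\ge c\,n^{-2s/(2s+1)}\big(1+\max_i\Delta_i\big).$$

(b) *If in addition $p=2$ and $s>1/2$, then*
$$\mathcal R\ge c\,(G(H)/n)^{2s/(2s+1)}.$$

(c) *If instead $\tilde f$ has property (c) of Theorem 2 for $\sigma\in[\sigma_0,\sigma_1]$ with constant $C_0$, even with probability $1/2$ in place of $1-n^{-8}$, then*
$$\mathcal R\ge c\,n^{-2s/(2s+1)}(1+\Delta_\mu).$$

In the setting of [8], where $p=2$ and $s>1/2$, the bounds match for every profile. A profile is then compatible with the minimax rate if and only if $G(H)$ is bounded. For a profile with one finite entry the bounds match for all admissible $p$ and $s$, and $p=2$ gives (1).

**Corollary 1.** *Let $H_i=\ell$ when $16^i\le16\ell$, and $H_i=\ell^2$ otherwise. Under the conditions of Theorems 1 and 2, the single estimator $\hat f_H$ has:*

1. *global risk $O(n^{-2s/(2s+1)})$ on $V_n^s(M,L)\cap B_\infty(A)$, for every $0<s<N$;*
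2. *pointwise mean squared error $O((\log n/n)^{2\sigma/(2\sigma+1)})$;*
3. *pointwise error $O(r_\sigma(\log n))$ with probability at least $1-\exp(-\sqrt{\log n})$;*
4. *error $O(r_\sigma(\log^2n))$ at all points simultaneously, in the sense of Theorem 2(c).*

*Conversely, in the setting of Theorem 3 with $p=2$, suppose that $\mathcal R=O(n^{-2s/(2s+1)})$. If $\tilde f$ has property 3 with $\lambda_n$ in place of $\sqrt{\log n}$, then $\lambda_n=O(\sqrt{\log n})$. If it has property 4 with $K_n$ in place of $\log^2n$, then $\log^2n=O(K_n)$.*

*Proof.* Here $G(H)$ is bounded and $H_\mu=\ell^2$. Some $i$ has $\sqrt\ell\le4^i<4\sqrt\ell$, and for it $H_i=\ell$. This gives properties 1–4.

For the first converse we may assume $\lambda_n\ge1$. Take the largest $i\le\mu$ with $4^i\le\lambda_n$, set $H_i=\ell$, and make the other entries infinite. Theorem 3(a) gives $16^i=O(\ell)$. Hence $i<\mu$ and $\lambda_n<4^{i+1}=O(\sqrt\ell)$. For the second, apply Theorem 3(c) with $H_\mu=\max(K_n,\ell)$. ∎

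Now let $\hat f_B$ be the estimator of [8]. It uses levels up to $2^j\asymp n/\ell$ and keeps a block of $\lfloor\ell\rfloor$ coefficients when their mean square exceeds $c'/n$. As in [8], take $c'$ so large that a block whose true coefficients vanish is kept with polynomially small probability.

**Proposition 1.** *Assume (D). For every $\sigma\in(0,N]$ and all $C_0,M_0>0$,*
$$\liminf_{n\to\infty}\ \sup_{x_0}\ \sup_{f\in C^\sigma(M_0,x_0,\delta)\cap B_\infty(A)}P\big(|\hat f_B(x_0)-f(x_0)|>C_0r_\sigma(\log n)\big)>0 .$$

**Remark.** For $p=2$, each requirement $H_i=\ell+16^i$ is by itself compatible with the minimax rate. Imposing all of them gives $G(H)\asymp\log\log n$, so for $s>1/2$ they are not jointly compatible with it.

For general $p$, Theorems 1(b), 2(c) and 3(c) show that $\log^2n$ in property 4 is replaced by $(\log n)^{1+s/(s+1/2-1/p)}$. The choice $H\equiv\infty$ gives the minimax rate for all admissible $p$, together with Theorem 2(b).

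**Remark.** Theorem 3 uses a constant $C_0$ that is uniform in $\sigma$ near $s$, and it concerns the classes $C^\sigma$. For $s<1$ it therefore applies to the local classes of [8] themselves. For $s\ge1$ we do not claim the same lower bounds for those smaller classes. If $p\ne2$ or $s\le1/2$, our upper and lower bounds for a general profile may differ by a factor $O(\log\log n)$.

## 5. Proofs of theorems

### 5.1. Preliminaries

Put $\theta_{jk}=\sqrt n\beta_{jk}$ and $\xi_{jk}=y_{jk}-\theta_{jk}$, and let $\xi_{-1,k}=\sqrt n(\hat\alpha_k-\alpha_k)$. The normalized error of a coefficient is
$$e_{jk}=|y_{jk}I((j,k)\text{ is kept})-\theta_{jk}|.$$
Call a block $B$ *$m$-clean* if $\#\{k\in B:|\xi_{jk}|>z_m/2\}<\varepsilon_m|B|/2$.

For $m<i\le\mu$, let $w_{mi}$ be the least element of $\{1,2,4,\dots\}$ that is at least $2\cdot4^{i-m}/\varepsilon_m$. By (3), $w_{mi}\le W$ and
$$4^mw_{mi}\le4^m+4\min\big\{H_i2^{-\sqrt{i-m}},\ 4^i\exp(2^m)\big\}. \tag{5}$$

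**Lemma 1.** *Let $f\in B_\infty(A)$, $j\le R$ and $i\le\mu$. Each of the following events has probability at most $\exp(-10\cdot4^i)$:*

- *$|\xi_{jk}|>z_i/2$, for a given $k$;*
- *a given block of length $w_{mi}$ is not $m$-clean, for a given $m<i$.*

*Proof.* Let $m\le\mu$. Fix a set $S$ of $u$ indices and a choice of signs, and let $v=\sum_{k\in S}\pm\psi_{jk}$. Then $\operatorname{var}v(X_1)\le Au$ and $\|v\|_\infty\le C_\psi2^{j/2}$. Also $2^{j/2}z_m/\sqrt n\le2c_0$. Bernstein's inequality gives
$$P\Big(\sum_{k\in S}\pm\xi_{jk}\ge uz_m/2\Big)\le\exp\Big(-\frac{uz_m^2}{8(A+C_\psi c_0)}\Big)\le\exp(-14u4^m).$$
The same holds for the father coefficients. The first claim follows with $u=1$ and $m=i$.

For the second, let $w=w_{mi}$ and $u=\lceil\varepsilon_mw/2\rceil\ge4^{i-m}$. If the block is not $m$-clean, the displayed event occurs for some signed subset of size $u$. The number of these subsets is at most
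$$(2ew/u)^u\le(4e/\varepsilon_m)^u\le\exp(4u4^m).$$
A union bound completes the proof. ∎

Let $\Omega$ be the event that, at all levels $j\le R$, every $|\xi_{jk}|\le z_\mu/2$ and every block of length $w_{m\mu}$ is $m$-clean, for all $m<\mu$. If $f$ is supported in $[-L,L]$, only $O(n)$ of the $\xi_{jk}$ can be nonzero. Lemma 1 then gives
$$P(\Omega^c)\le C\mu n^{-9}\le n^{-8}. \tag{6}$$
On $\Omega$ every block of length $W$ is $m$-clean, being a disjoint union of $m$-clean blocks.

Define
$$\bar\varepsilon_m=\sum_{m'=m}^{\mu-1}\varepsilon_{m'},\qquad \nu_{jm}=\#\{k:|\theta_{jk}|>z_m/2\},\qquad \bar\nu_{jm}=\sum_{m'=m}^\mu\nu_{jm'} .$$

**Lemma 2.** *Let $f$ be supported in $[-L,L]$. On $\Omega$, for $0\le j\le R$,*
$$\sum_ke_{jk}^2\le C\sum_k\min(\theta_{jk}^2,1)+C\sum_{m<\mu}4^m\min\{\bar\varepsilon_m(2^j+W),\ \bar\nu_{jm}\}.$$

*Proof.* Only the blocks of length $W$ containing a wavelet whose support meets $[-L,L]$ matter. Their union has $D\le C(2^j+W)$ indices. We make three counts.

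(i) For $m<\mu$, at most $\varepsilon_mD/2$ indices have $|\xi_{jk}|>z_m/2$.

(ii) At most $\varepsilon_mD$ coefficients of class $m<\mu$ are discarded. Each lies in a block violating (4). The maximal such blocks $B$ are disjoint, and each contains fewer than $\varepsilon_m|B|$ coefficients of class $m$.

(iii) At most $2\nu_{jm}$ coefficients of class $m$ are kept. For $m=\mu$ this follows from $|\xi_{jk}|\le z_\mu/2$. For $m<\mu$, consider a block of length $W$ containing a kept coefficient of class $m$. By (4) it has $T\ge\varepsilon_mW$ entries with $|y_{jk}|>z_m$. Fewer than $T/2$ of these have $|\xi_{jk}|>z_m/2$, and the others have $|\theta_{jk}|>z_m/2$. Summing over such blocks proves (iii).

Now
$$e_{jk}\le|\xi_{jk}|+|y_{jk}|I(\text{discarded}),\qquad e_{jk}\le|\theta_{jk}|+|y_{jk}|I(\text{kept}).$$
By (i)–(iii), for $m<\mu$,
$$\#\{k:e_{jk}>2z_m\}\le3\min(\bar\varepsilon_mD,\bar\nu_{jm}).$$
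On $\Omega$ every $e_{jk}\le2z_\mu$. Hence
$$\sum_ke_{jk}^2\le\sum_k\min(e_{jk}^2,4z_0^2)+C\sum_{m<\mu}4^m\min(\bar\varepsilon_mD,\bar\nu_{jm}).$$
In the first sum on the right, discarded coefficients contribute at most $C\sum_k\min(\theta_{jk}^2,1)$. Kept coefficients contribute at most $C\min(D,\bar\nu_{j0})$. Since $\varepsilon_0\ge e^{-1}$, this is absorbed by the term $m=0$. ∎

### 5.2. Proof of Theorem 1

We always have $\|\hat f_H\|_2^2\le C2^R\le Cn$ and $\|f\|_2^2\le A$. By (6), the event $\Omega^c$ contributes $O(n^{-7})$ to the risk. The father coefficients contribute $O(1/n)$. From (3),
$$\sum_m4^m\bar\varepsilon_m\le C\sum_m4^m\varepsilon_m\le C+C\sum_i\frac{16^i}{H_i}\sum_{d\ge0}4^{-d}2^{\sqrt d}\le CG(H). \tag{7}$$
Since $G(H)\le C\ell$, the terms involving $W$ in Lemma 2 contribute at most $n^{-1+o(1)}$ to the risk. We omit them below.

#### 5.2.1. Part (a)

Write $G=G(H)$. We have
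$$\sum_m4^m\bar\nu_{jm}\le C\sum_{m\le\mu}4^m\nu_{jm}\le C\sum_k\min(\theta_{jk}^2,\ell).$$
By Lemma 2 and (7), the loss at a level $j\le R$ is at most
$$C\min\Big\{\frac{G2^j}n,\ \sum_k\min(\beta_{jk}^2,\ell/n)\Big\}
\le C\min\Big\{\frac{G2^j}n,\ 2^{-2js}\Big\}+C\sum_k\min\{\beta_{jk}(f_2)^2,\ell/n\}.$$
For $j>R$ use $|\beta_{jk}|\le A\|\psi\|_12^{-j/2}$. The loss at such a level is at most
$$C2^{-2js}+C\sum_k\min\{\beta_{jk}(f_2)^2,2^{-j}\}.$$
Since $2^{-j}\ge\ell/n$ exactly when $j\le R$, the terms involving $f_2$ sum to $O(n^{-2s/(2s+1)})$ by (2). The other terms sum to $O((G/n)^{2s/(2s+1)}+(\ell/n)^{2s})$. This proves (a).

#### 5.2.2. Part (b)

For $p<\infty$ we have $\sum_k|\theta_{jk}|^p\le M^pn^{p/2}2^{-j(sp+p/2-1)}$, where $sp+p/2-1>0$. Therefore
$$\bar\nu_{jm}\le C(n/4^m)^{p/2}2^{-j(sp+p/2-1)}.$$
Summing an increasing and a decreasing geometric series gives
$$\sum_j\min(\bar\varepsilon_m2^j,\bar\nu_{jm})\le C\bar\varepsilon_m^{\,\gamma}(n/4^m)^{1/(2s+1)}.$$
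This also holds for $p=\infty$, because then $\bar\nu_{jm}=0$ unless $2^j\le C(n/4^m)^{1/(2s+1)}$. As $0<\gamma\le1$,
$$\sum_m4^{2ms/(2s+1)}\bar\varepsilon_m^{\,\gamma}\le C\sum_m4^{2ms/(2s+1)}\varepsilon_m^\gamma\le C+C\sum_i\Delta_i\sum_{d\ge0}4^{-2ds/(2s+1)}2^{\sqrt d}.$$
This bounds the contribution of the second term in Lemma 2 as required.

For the remaining terms we may assume $p\le2$, by Hölder's inequality and the compact support. Then
$$\sum_{j,k}\min(\theta_{jk}^2,1)\le\sum_j\min\Big(C2^j,\sum_k|\theta_{jk}|^p\Big)\le Cn^{1/(2s+1)}.$$
Finally, $\sum_k\beta_{jk}^2\le(C2^{-j/2})^{2-p}\sum_k|\beta_{jk}|^p\le C2^{-jsp}$. The levels $j>R$ thus contribute $O((\ell/n)^{sp})$, and $sp>2s/(2s+1)$. ∎

### 5.3. Proof of Theorem 2

Let $f\in C^\sigma(M_0,x_0,\delta)\cap B_\infty(A)$. Its polynomial $Q$ is bounded by $A+M_0\delta^\sigma$ on $(x_0-\delta,x_0+\delta)$ and has degree less than $\sigma$. Hence $|f(x)-Q(x)|\le C|x-x_0|^\sigma$ on all of $\mathbb R$. The vanishing moments give the familiar bound (see Jaffard [12])
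$$|\theta_{jk}|\le C\sqrt n\,2^{-j(\sigma+1/2)}(1+|k-2^jx_0|)^\sigma. \tag{8}$$
The wavelet series of $f$ converges to $f(x_0)$ at $x_0$, since $f$ is continuous there.

Call an index *relevant* if its basis function does not vanish at $x_0$. Each level has $O(1)$ relevant indices, and they satisfy $|k-2^jx_0|\le C$.

Let $i_0$ be the least integer with $4^{i_0}\ge\log\ell$. For $i_0\le i\le\mu$, let $E_i$ be the event that every relevant $(j,k)$ with $j\le R$ satisfies the following:

- $|\xi_{jk}|\le z_i/2$;
- if $j\ge0$, then for each $m<i$ the block of length $w_{mi}$ containing $k$ is $m$-clean.

There are at most $\ell^2$ conditions, so Lemma 1 gives
$$P(E_i^c)\le\exp(-8\cdot4^i). \tag{9}$$

Work on $E_i$, and fix a relevant $(j,k)$ with $0\le j\le R$. There are three cases.

- If it is discarded, then $e_{jk}=|\theta_{jk}|\le2z_\mu$.
- If it is kept and has class at least $i$, then $e_{jk}=|\xi_{jk}|\le z_i/2\le|\theta_{jk}|$.
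- If it is kept and has class $m<i$, then $e_{jk}\le|\theta_{jk}|+2z_m$ and $|\theta_{jk}|\le2z_\mu$.

In the third case its block of length $w_{mi}$ satisfies (4) and is $m$-clean. That block therefore contains an index $k'$ with $|\theta_{jk'}|>z_m/2$. By (8), this forces
$$2^j\le T_m:=C(nw_{mi}^{2\sigma}4^{-m})^{1/(2\sigma+1)}.$$
In all cases, then,
$$e_{jk}\le\min(|\theta_{jk}|,2z_\mu)+\sum_{m<i}2z_mI(2^j\le T_m).$$

Multiply by $|\psi_{jk}(x_0)|/\sqrt n\le C(2^j/n)^{1/2}$ and sum. The father coefficients add $O((\ell/n)^{1/2})$, and by (8) the levels $j>R$ add $O((\ell/n)^\sigma)$. Both are $O(r_\sigma(\ell))$. Thus
$$\begin{aligned}
|\hat f_H(x_0)-f(x_0)|
&\le Cr_\sigma(\ell)+C\sum_j\min\{2^{-j\sigma},(2^j\ell/n)^{1/2}\}+C\sum_{m<i}(4^mT_m/n)^{1/2}\\
&\le Cr_\sigma(\ell)+C\sum_{m<i}r_\sigma(4^mw_{mi}).
\end{aligned}$$
Apply (5), noting that $\sum_d2^{-t\sqrt d}<\infty$ for every $t>0$. Uniformly in $\sigma\in[\sigma_0,N]$, we obtain
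$$|\hat f_H(x_0)-f(x_0)|\le Cr_\sigma\big(\ell+\min\{H_i,4^i\exp(2^i)\}\big)\quad\text{on }E_i. \tag{10}$$

Part (a) for $i\ge i_0$ follows from (9) and (10). For large $n$ we have $4^{i_0}\exp(2^{i_0})\le\ell$, so the error on $E_{i_0}$ is at most $Cr_\sigma(\ell)$. This gives (a) for $i<i_0$.

The error never exceeds $Cn$. By (9) and (10), its second moment is at most
$$Cr_\sigma(\ell)^2\Big(1+\sum_{i=i_0}^{\mu-1}4^{i+1}\exp(2^{i+1}-8\cdot4^i)\Big)+Cn^{-6}.$$
This proves (b). Finally, $\Omega\subset E_\mu$ for every $x_0$, so (6) and (10) prove (c). ∎

### 5.4. Proof of Theorem 3

Parts (a) and (b) rest on a two-point change of measure, as in [3,7,13]. We apply it at many points of a single density, whose bumps are too sparse for a locally reliable estimator to follow.

#### 5.4.1. The perturbations

Fix a smooth function $b$ supported in $[-1/2,1/2]$, with $|b|\le1$, $\int b=0$ and $b=1$ on $[-1/8,1/8]$. Put $b_k(x)=b(x/h-k)$, and call $\{x:|x/h-k|\le1/8\}$ the *plateau* of $k$.

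For a finite sum $u=\sum_kt_kb_k$ we have $\|u^{(N)}\|_p=Ch^{-N}\|u\|_p$. The vanishing moments give
$$2^{j(1/2-1/p)}\|\beta_{j\cdot}(u)\|_p\le C\min(\|u\|_p,\ 2^{-jN}\|u^{(N)}\|_p).$$
Consequently, for $h\le1$,
$$\|u\|_{B^s_{p,q}}\le Ch^{-s}\|u\|_p. \tag{11}$$

Take $h\asymp n^{-1/(2s+1)}$ and $t_k\in\{0,ch^s\}$ for $0<kh<\delta/2$. Assouad's lemma [16, Theorem 2.12], applied to $f_0+u$, gives the classical bound $\mathcal R\ge cn^{-2s/(2s+1)}$ for every estimator. We may therefore assume that $\max_i\Delta_i>1$ in (a), $G(H)>3$ in (b), and $\Delta_\mu>1$ in (c).

In each part we choose a set $\mathcal I\subset\{0,\dots,\mu\}$ on which $H_i\le\ell^{O(1)}$ and $4^i\to\infty$ uniformly. We also choose $h=n^{-1/(2s+1)+o(1)}$. For $i\in\mathcal I$, define $a_i>0$ and a power of two $\kappa_i$ by
$$a_i^2=\frac{c_14^i}{nh},\qquad K\frac{H_i}{4^i}\le\kappa_i<2K\frac{H_i}{4^i}.$$
The small constant $c_1$ is fixed first, then the large constant $K\ge16$, and last a large constant $C_1$ appearing in $h$.

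The *sites of type $i$* are the odd multiples $k$ of $\kappa_i$ with $0<kh<\delta/2$. Their number is $(1+o(1))\delta/(4\kappa_ih)$. Put
$$f^*=f_0+\sum_{i\in\mathcal I}\ \sum_{k\text{ of type }i}a_ib_k .$$
Sites of different types will be distinct, and $a_i\to0$ uniformly. Hence $f^*$, and every function obtained from it by deleting bumps, is a density in $B_\infty(A)$ that is at least $f_0/2$.

Let $\rho_i=\kappa_ih/4$, and define $\sigma(i)$ by $M_0\rho_i^{\sigma(i)}=a_i$. Since $a_i=n^{-s/(2s+1)+o(1)}$ and $\rho_i=n^{-1/(2s+1)+o(1)}$, we have $\sigma(i)\to s$ uniformly. Moreover,
$$M_0^2\rho_i^{2\sigma(i)+1}=a_i^2\rho_i\ge c_1KH_i/(4n).$$
For $K$ large enough this yields
$$a_i\ge4C_0r_{\sigma(i)}(H_i). \tag{12}$$

**Lemma 3.** *Let $k$ be a site of type $i$. Obtain $f'$ from $f^*$ by deleting some bumps, including the one at $k$. Suppose that every remaining site $k'$, of type $i'$ say, satisfies*
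$$|k'-k|\ge\kappa_i2^{(i'-i)/\sigma(i)}. \tag{13}$$
*Then $f'\in C^{\sigma(i)}(M_0,x_0,\delta)$ for every $x_0$ in the plateau of $k$.*

*Suppose also that $n\int(f^*-f')^2/f'\le4^i/4$ and that $\tilde f$ satisfies the hypothesis of Theorem 3(a). Then this plateau contributes at least $ca_i^2h$ to $E_{f^*}\|\tilde f-f^*\|_2^2$.*

*Proof.* On the support of $b_{k'}$ we have $|x-x_0|\ge h|k'-k|/4$. By (13),
$$M_0|x-x_0|^{\sigma(i)}\ge a_i2^{i'-i}=a_{i'}.$$
The first claim follows, with the constant polynomial $Q=f_0(0)$.

Let $E=\{|\tilde f(x_0)-f_0(0)|>a_i/4\}$. By (12), $P_{f'}(E)\le\exp(-4^i)$. The Kullback–Leibler divergence between the two sample laws is at most $n\int(f^*-f')^2/f'$. The data processing inequality gives
$$P_{f^*}(E)\log\frac1{P_{f'}(E)}\le\frac{4^i}4+\log2 .$$
Thus $P_{f^*}(E)\le1/2$. Outside $E$ we have $|\tilde f(x_0)-f^*(x_0)|\ge3a_i/4$. Integrate over the plateau. ∎

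#### 5.4.2. Part (a)

Take $\mathcal I=\{i\}$, where $i$ maximizes $\Delta_i$. Since $\Delta_i>1$, we have $(H_i/4^i)^\gamma<4^i$. Together with $H_i\ge\ell$ and $4^i<4\ell$, this gives $H_i\le\ell^{O(1)}$ and $4^i\to\infty$. Set
$$h^{2s+1}=C_14^i\kappa_i^{-2/p}/n .$$
Since $\|f^*-f_0\|_p\le Ca_i\kappa_i^{-1/p}$, inequality (11) puts $f^*$ in $F^s_{p,q}(M,L)$ when $C_1$ is large.

For each site, delete only its own bump. Then (13) holds, and $n\int(f^*-f')^2/f'\le Cc_14^i$. For small $c_1$, Lemma 3 applies at every site. Hence
$$\mathcal R\ge c\,a_i^2/\kappa_i\ge c\,(4^i/n)^{2s/(2s+1)}\kappa_i^{-\gamma}\ge c\,n^{-2s/(2s+1)}\Delta_i. \tag{14}$$

#### 5.4.3. Part (b)

Choose $\sigma_-,\sigma_+$ and $\eta$ with
$$\max(\sigma_0,1/2)<\sigma_-<s<\sigma_+<\sigma_1,\qquad 0<\eta<\min(1/\sigma_+,\ 2-1/\sigma_-).$$
Write $g_i=16^i/H_i$ and $G=G(H)$. Call $i$ a *peak* if $g_{i'}\le2^{\eta|i-i'|}g_i$ for all $i'$.

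For each $i$, let $\pi(i)$ maximize $g_{i'}2^{-\eta|i-i'|}$ over $i'$. By the triangle inequality $\pi(i)$ is a peak, and $g_i\le g_{\pi(i)}2^{-\eta|i-\pi(i)|}$. The peaks therefore carry at least a fixed fraction of $\sum_ig_i$.

Discard the peaks with $g_i<\ell^{-1/2}$, whose total is $o(1)$. Among the rest, retain the residue class modulo a large constant $d_0$ that has the greatest sum, and call it $\mathcal I$. Then $\sum_{i\in\mathcal I}g_i\ge cG$. On $\mathcal I$ we have $H_i\le16\ell^{5/2}$ and $16^i\ge\ell^{1/2}$, as required.

Because $H_i/4^i=4^i/g_i$, any $i<i'$ in $\mathcal I$ satisfy
$$\kappa_{i'}/\kappa_i\ge\tfrac12\,2^{(2-\eta)(i'-i)}. \tag{15}$$
For large $d_0$ the $\kappa_i$ are thus distinct, and so are sites of different types.

Take $h=C_1(G/n)^{1/(2s+1)}$. Since $\|f^*-f_0\|_2^2\le C\sum_ia_i^2/\kappa_i\le CG/(nh)$, inequality (11) puts $f^*$ in $F^s_{2,q}(M,L)$ when $C_1$ is large.

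Call a site $k$ of type $i$ *free* if $|k-k'|\ge\kappa_i2^{(i'-i)/\sigma_-}$ for every site $k'$ of every type $i'>i$. One site of type $i'$ excludes at most $2\cdot2^{(i'-i)/\sigma_-}$ sites of type $i$. By (15), the fraction of sites of type $i$ that are not free is at most
$$C\sum_{d\ge d_0}2^{-(2-\eta-1/\sigma_-)d}.$$
This is at most $1/2$ for large $d_0$.

Fix a free site $k$ of type $i$. Delete its bump, and for each $i'<i$ delete the bumps of type $i'$ with $|k'-k|<\kappa_i2^{-(i-i')/\sigma_+}$. Since $\sigma(i)\in[\sigma_-,\sigma_+]$, condition (13) holds. Since $i$ is a peak,
$$4^{i'}\kappa_i/\kappa_{i'}\le2\cdot4^ig_{i'}/g_i\le2\cdot4^i2^{\eta(i-i')}.$$
As $\eta<1/\sigma_+$, it follows that
$$n\int\frac{(f^*-f')^2}{f'}\le Cc_1\Big[4^i+\sum_{i'\in\mathcal I,\ i'<i}4^{i'}\Big(1+\frac{\kappa_i}{\kappa_{i'}}2^{-(i-i')/\sigma_+}\Big)\Big]\le Cc_14^i ,$$
with $C$ independent of $K$ and $C_1$. For small $c_1$, Lemma 3 applies at every free site. The plateaus are disjoint, so
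$$\mathcal R\ge c\sum_{i\in\mathcal I}\frac{a_i^2}{\kappa_i}\ge\frac c{nh}\sum_{i\in\mathcal I}g_i\ge c\,(G/n)^{2s/(2s+1)}.$$

#### 5.4.4. Part (c)

Use the construction of part (a) with $i=\mu$, and write $a=a_\mu$. There are $T=n^{1/(2s+1)+o(1)}$ sites. Let the $\omega_k$ be independent and uniform on $\{0,1\}$, and draw the sample from
$$f_\omega=f_0+a\sum_k\omega_kb_k .$$
By (11), every $f_\omega$ lies in the global class.

Say that a site is *flagged* if $|\tilde f-f_0(0)|>a/4$ on a subset of its plateau of positive measure. Let $E$ be the event that no site with $\omega_k=0$ is flagged. The first claim of Lemma 3, inequality (12) and the hypothesis give $P(E)\ge1/2$.

The bumps have disjoint supports, so the likelihood factorizes over sites. Given the sample, the $\omega_k$ are independent, with
$$P(\omega_k=0\mid X_1,\dots,X_n)=\frac1{1+Z_k},\qquad Z_k=\prod_{t=1}^n\Big(1+\frac{ab_k(X_t)}{f_0(0)}\Big).$$
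Since $\int b_k=0$, we have
$$EZ_k\le\exp(Cna^2h)=\exp(Cc_14^\mu)\le T^{1/4}$$
for small $c_1$. By Markov's inequality, with probability $1-o(1)$ at most $T/10$ sites have $Z_k>T^{1/2}$.

If at least $T^{3/4}$ sites with $Z_k\le T^{1/2}$ are flagged, the conditional probability of $E$ is at most
$$\big(1-(1+T^{1/2})^{-1}\big)^{T^{3/4}}=o(1).$$
Hence, with probability at least $1/2-o(1)$, at most $T/10+T^{3/4}$ sites are flagged.

With probability $1-o(1)$, at least $2T/5$ sites have $\omega_k=1$. So with probability at least $1/3$ there are at least $T/5$ unflagged sites with $\omega_k=1$. Each contributes at least $(3a/4)^2h/4$ to the loss. Thus $\mathcal R\ge ca^2/\kappa_\mu$, and the calculation in (14) completes the proof. ∎

### 5.5. Proof of Proposition 1

Let $j$ be the largest integer with $2^j\le c_2(n\ell^{2\sigma})^{1/(2\sigma+1)}$, where $c_2$ is a small constant. Then $2^j/n\asymp r_\sigma(\ell)^2$. Let $B$ be the block of $\hat f_B$ at level $j$ that contains the index $0$, and let $B'$ be its second half.

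Choose $x_0$ so that the relevant indices at level $j$ lie in the first quarter of $B$ and $\sum_k\psi(2^jx_0-k)^2\ge1$. This is possible because the sum has mean one over a period. Put
$$f=f_0+2(c'/n)^{1/2}\sum_{k\in B'}\psi_{jk}.$$
The perturbation is $O((2^j/n)^{1/2})$ and vanishes within distance $\ell2^{-j}/5$ of $x_0$. Hence $f\in C^\sigma(M_0,x_0,\delta)\cap B_\infty(A)$ for small $c_2$ and large $n$. Moreover,
$$\sum_{k\in B}y_{jk}^2\ge\sum_{k\in B}\theta_{jk}^2+2\sum_{k\in B}\theta_{jk}\xi_{jk}=2c'\ell+O_P(\sqrt\ell).$$
So $B$ is kept with probability tending to one.

When $B$ is kept, level $j$ contributes to the error at $x_0$ the sample mean of $v=\sum_k\psi_{jk}(x_0)\psi_{jk}$. The variable $v(X_1)$ has mean zero and variance at least $f_0(0)2^j$, and it is bounded by $C2^j$. Since $2^j/n\to0$, the Lindeberg theorem shows that the sample mean is asymptotically normal. Its standard deviation has order $r_\sigma(\ell)$.

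At the other levels $j'$ with $2^{j'}>\ell^2$, the blocks containing relevant indices have zero true coefficients. The estimator examines $O(\ell)$ such blocks, and it discards all of them with probability tending to one. At levels with $2^{j'}\le\ell^2$, each coefficient error is at most $(|\xi_{j'k}|+\sqrt{c'\ell})/\sqrt n$. These levels and the father coefficients contribute $O_P(\ell^{3/2}n^{-1/2})=o_P(r_\sigma(\ell))$. The normal limit proves the proposition. ∎
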